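# Best possible bounds on the difference between natural and recanting-twin path-specific effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recanting-twin path-specific effects (PSEs) are identifiable substitutes for natural PSEs under intermediate confounding. Le et al. (2026) proposed to bound the difference between the two, for a binary outcome, by functions of five identified means. We show that their bound is invalid wherever it improves on the trivial one, and we determine what replaces it. The new bound is explicit and depends on two indices: a number of classes $k$, which never needs to exceed the number of levels of the mediator or of the confounder, and an upper limit $\rho$ on the maximal correlation between the counterfactual values of the confounder. Without any restriction on that correlation, it is best possible for every $k$ and all values of the five means in $(0,1)$. For $\rho<1$ it is best possible on a grid of values and within a factor of two elsewhere. When the whole observed law is available, we obtain the sharp range of the difference for every $\rho$. This family contains the optimal transport bounds of Levis and Bonvini (2026) as the case $\rho=1$. Its half-width is at most $\rho$ times an identified trace norm, and this constant is optimal for every observed law. Sharp criteria for sign and ranking follow.

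**Keywords:** mediation analysis, recanting witness, partial identification, maximal correlation.

## 1 Introduction

Mediation analysis divides the effect of an exposure among the pathways that carry it to an outcome (Robins and Greenland, 1992; Pearl, 2001). The division is difficult when the exposure affects a confounder of the mediator and the outcome. Two of the four natural PSEs then involve the values of this confounder under both exposure levels. The confounder is a recanting witness, and these effects are not identified (Avin et al., 2005).

Díaz (2024) and Vo et al. (2026) restore identification by replacing one occurrence of the witness with an independent draw, its recanting twin. Le et al. (2026) asked how far the resulting effects can lie from the natural ones. Their Proposition 1 states upper bounds for a binary outcome, using five means that a recanting-twin analysis already estimates. Their simulations suggest that disagreement depends strongly on the correlation between the two counterfactual values of the witness. For the related randomized interventional effects, Yu et al. (2024) express the discrepancy through covariances.

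A second line of work bounds natural effects using the whole observed law. Robins and Richardson (2010) and Miles et al. (2017) give Fréchet-type bounds, and the latter also give a linear program for a discrete witness. Levis and Bonvini (2026, Proposition 2) show that the sharp bounds for a general witness solve a conditional optimal transport problem. These bounds leave the cross-world dependence unrestricted. The sensitivity analyses of Albert and Nelson (2011) and Daniel et al. (2015) restrict it, but through parametric models.

This leaves two questions open. The first is what the five means imply about the natural effects. The second is how much protection a limit on cross-world correlation gives when no copula is specified.

This paper addresses both. Section 2 fixes notation. Section 3.1 gives a counterexample to Proposition 1 of Le et al. (2026). Section 3.2 contains the two main results: Theorem 1 replaces that proposition by an optimal bound, and Theorem 2 extends the optimal transport bounds to every level of cross-world correlation. Section 3.3 treats sign and ranking, and Section 4 discusses limitations. Proofs are in the appendices.

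## 2 Path-specific effects with an intermediate confounder

We observe covariates $W$, a binary exposure $A$, an intermediate confounder $Z$, a mediator $M$ and a real outcome $Y$, in this causal order. The variables $W,Z,M$ take values in standard Borel spaces. A *model* is a non-parametric structural equation model with independent errors (NPSEM-IE) that satisfies the following positivity condition. Given almost every value of $W$, both exposure levels occur, and the law of $(A,Z,M)$ has the same null sets as the product of its three marginals. We fix exposure levels $a\ne a^*$ and write $M(a)=M(a,Z(a))$.

The four paths are $P_1:A\to Y$, $P_2:A\to Z\to Y$, $P_3:A\to Z\to M\to Y$ and $P_4:A\to M\to Y$. The two systems of effects agree by definition on $P_1$ and $P_4$.

### 2.1 Natural effects

Let $s_j=\mathrm E(Y_{S_j})$, where
$$Y_{S_1}=Y(a^*,Z(a),M(a)),\quad Y_{S_2}=Y(a^*,Z(a^*),M(a)),\quad Y_{S_3}=Y(a^*,Z(a^*),M(a,Z(a^*))).$$
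The natural effects are $\psi^{ne}_{P_2}=s_1-s_2$ and $\psi^{ne}_{P_3}=s_2-s_3$. The means $s_1$ and $s_3$ are identified, and $s_2$ in general is not.

### 2.2 Recanting-twin effects

Let $T(a)$ and $T(a^*)$ be drawn from the laws of $Z(a)$ and $Z(a^*)$ given $W$, independently of all other variables given $W$. Define
$$\begin{aligned}
Y'_{S_1}&=Y(a^*,Z(a),M(a,T(a))), & Y'_{S_2}&=Y(a^*,Z(a^*),M(a,T(a))),\\
Y''_{S_2}&=Y(a^*,T(a^*),M(a)), & Y''_{S_3}&=Y(a^*,T(a^*),M(a,Z(a^*))).
\end{aligned}$$
The means $t_1=\mathrm E(Y'_{S_1})$, $t_2=\mathrm E(Y'_{S_2})=\mathrm E(Y''_{S_2})$ and $t_3=\mathrm E(Y''_{S_3})$ are identified (Vo et al., 2026). The recanting-twin effects are $\psi^{rt}_{P_2}=t_1-t_2$ and $\psi^{rt}_{P_3}=t_2-t_3$. We call $(s_1,t_1,t_2,t_3,s_3)$ the *five means*.

With $\delta_j=s_j-t_j$,
$$\psi^{ne}_{P_2}-\psi^{rt}_{P_2}=\delta_1-\delta_2,\qquad \psi^{ne}_{P_3}-\psi^{rt}_{P_3}=\delta_2-\delta_3. \tag{1}$$
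Only $\delta_2$ is unidentified, so its range determines the joint range of both differences. Their sum is the intermediate confounding parameter $\psi_{P_2\vee P_3}=\delta_1-\delta_3$.

## 3 Discrepancy between natural and recanting-twin effects

### 3.1 Failure of the existing bound in a binary setting

For binary $Y$, Le et al. (2026, Proposition 1) bound the absolute values in (1) by $\min(\mathsf A,\mathsf B)$ and $\min(\mathsf A_1,\mathsf B_1)$, respectively. The components $\mathsf A$ and $\mathsf A_1$ are the trivial bounds obtained by maximizing over $s_2\in[0,1]$. The other two are
$$\begin{aligned}
\mathsf B&=2-\operatorname{range}\{s_1,1-t_1,t_2\}-\max\{|t_1+t_2-1|,\,|s_1+t_1-1|\},\\
\mathsf B_1&=2-\operatorname{range}\{1-s_3,1-t_2,t_3\}-\max\{|t_2+t_3-1|,\,|s_3+t_3-1|\},
\end{aligned}$$
where the range is the maximum minus the minimum.

Take $Z(0)$ and $Z(1)$ independent Bernoulli$(\epsilon)$ with $0<\epsilon<1/5$, and put $M=Z$ and $Y=ZM$. Then $s_1=s_3=\epsilon$ and $s_2=t_1=t_2=t_3=\epsilon^2$. Both absolute differences equal $\epsilon-\epsilon^2$, which exceeds $\mathsf B=\mathsf B_1=4\epsilon^2$. Flipping $M$ with a sufficiently small probability restores positivity and preserves the violation.

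The derivation of $\mathsf B$ uses the equivalence $Y_{S_1}=Y_{S_2}\iff Y'_{S_1}=Y'_{S_2}$. In this example it fails on the event $\{Z(a)=1,\ Z(a^*)=T(a)=0\}$.

### 3.2 Optimal non-parametric bounds in general settings

**Two indices of cross-world dependence.** For an integer $k\ge2$ and $\rho\in(0,1]$, consider the following conditions.

- $(\mathrm C_k)$ There is a variable $C$, possibly latent, with at most $k$ values, such that $Z(a^*)$ and $M(a)$ are independent given $(W,C)$.
- $(\mathrm R_\rho)$ For almost every $w$, $|\operatorname{corr}\{f(Z(0)),f'(Z(1))\mid W=w\}|\le\rho$ for all functions $f,f'$ for which the correlation is defined.

Condition $(\mathrm C_k)$ is automatic if either $M$ or $Z$ has at most $k$ levels: take $C=M(a)$ or $C=Z(a^*)$. It also covers continuous variables, for example when $M$ depends on $Z$ only through $k$ categories. Condition $(\mathrm R_\rho)$ limits the maximal correlation (Rényi, 1959), and $(\mathrm R_1)$ always holds. For Bernoulli or jointly Gaussian pairs, the maximal correlation is the absolute value of the ordinary correlation.

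**Bounds from the five means.** Put $c_k=1/(k+\sqrt k)$ and define, for $t\in[0,1]$,
$$U_k(t)=\begin{cases}\sqrt{(k-1)t}, & t\le (k-1)c_k^2,\\[3pt] 1-\dfrac{1/k-t}{2c_k}, & (k-1)c_k^2\le t\le 1/k,\\[6pt] 1,& t\ge 1/k,\end{cases}$$
$$D(t)=\min\Big\{U_k(t)-t,\ \rho\sqrt{(k-1)t(1-t)}\Big\}.$$
Both functions are concave. Write $D^+=D(t_2)$ and $D^-=D(1-t_2)$.

**Theorem 1.** *Let $Y$ take values in $[0,1]$.*

*(a) Under $(\mathrm C_k)$ and $(\mathrm R_\rho)$,*
$$-D^-\le\delta_2\le D^+. \tag{2}$$
*Hence, for $(j,i)=(2,1)$ and $(j,i)=(3,3)$,*
$$\max\{0,\ \delta_i-D^+,\ -\delta_i-D^-\}\ \le\ |\psi^{ne}_{P_j}-\psi^{rt}_{P_j}|\ \le\ \max\{D^+-\delta_i,\ D^-+\delta_i\}. \tag{3}$$

*(b) Prescribe any five means in $(0,1)$, and suppose that $\rho=1$ or that $kt_2$ is an integer. Every $\delta_2\in(-D^-,D^+)$ occurs, together with these means, in a finite-state model with binary outcome that satisfies $(\mathrm C_k)$ and $(\mathrm R_\rho)$. Thus (2) and both sides of (3) are best possible.*

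*(c) For all other $\rho$ and $t_2$, every $\delta_2\in(-D^-/2,D^+/2)$ occurs in the same sense.*

The first term in $D$ comes from optimizing Fréchet inequalities over the class probabilities and the covariate distribution. The second uses a standard Cauchy–Schwarz argument and the singular value description of maximal correlation (Witsenhausen, 1975). Related comparisons between a joint law and the product of its marginals appear in Esposito et al. (2021) and Loginov (2026). The contribution here is the exact curve $U_k$ and the attainability statements. Appendix A proves (a), and Appendix B proves (b) and (c).

The upper bound in (3) is never larger than $\mathsf A$ or $\mathsf A_1$, respectively. The next result shows that a restriction such as $(\mathrm C_k)$ is needed for any improvement, however weak the cross-world correlation.

**Corollary 1.** *For every $\rho>0$, every vector $(s_1,s_2,s_3,t_1,t_2,t_3)\in(0,1)^6$ occurs in a finite-state model with binary outcome that satisfies $(\mathrm R_\rho)$. In particular, $\mathsf B$ is violated by some model at every value of the five means in $(0,1)^5$ for which $\mathsf B<\mathsf A$. The same holds for $\mathsf B_1$ and $\mathsf A_1$.*

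Sharpness does not rely only on latent classes. It persists in the following cases when $k$ is the observed number of mediator levels.

**Proposition 1.** *Let $\rho=1$ and let $Y$ be binary.*

*(a) For every $t_2\in(0,1)$, every $\delta_2\in(-D^-,D^+)$ occurs in a model in which $Z$ and $M$ both have $k$ levels.*

*(b) Prescribe five positive means and put $x=\sqrt{t_2/(k-1)}$. Suppose that*
$$x<c_k,\qquad t_i<x/2,\qquad s_i<\min\{(k-1)x,\ t_i/x\}\qquad(i=1,3).$$
*Then every $\delta_2\in(-D^-,D^+)$ occurs, together with these means, in a model in which $M$ has $k$ levels.*

Part (b) covers all sufficiently rare outcomes whose five means have bounded ratios. For example, let $M$ be binary and let all five means equal $0.01$. The trivial bound on each difference is $0.99$, and $\mathsf B=\mathsf B_1=0.04$. The best possible bound is $0.09$.

The proof of Theorem 1 also gives, for any square-integrable outcome under $(\mathrm C_k)$ and $(\mathrm R_\rho)$,
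$$|\delta_2|\le\rho\sqrt{(k-1)\operatorname{Var}(Y'_{S_2})}. \tag{4}$$

**Bounds from the whole observed law.** We now drop $(\mathrm C_k)$. Given $W=w$, let $q_w$, $p_w$ and $\nu_w$ be the laws of $Z(a^*)$, $Z(a)$ and $M(a)$. Let $g_w(m\mid z')$ be the density of $M(a,z')$ with respect to $\nu_w$, and put
$$\mu_w(z,m)=\mathrm E\{Y(a^*,z,m)\mid W=w\},\qquad h_w(z,z')=\int\mu_w(z,m)\,g_w(m\mid z')\,\nu_w(dm).$$
These objects are identified under positivity. Removing the two main effects from $h_w$ leaves the interaction
$$\tilde h_w(z,z')=h_w(z,z')-\int h_w(z,\cdot)\,dp_w-\int h_w(\cdot,z')\,dq_w+\int h_w\,d(q_w\otimes p_w).$$
Let $\pi_w$ be the law of $(Z(a^*),Z(a))$ given $W=w$. Independence of the errors gives $s_2=\mathrm E\int h_W\,d\pi_W$, a representation due to Robins and Richardson (2010). The mean $t_2$ corresponds to $\pi_w=q_w\otimes p_w$. Therefore
$$\delta_2=\mathrm E\int\tilde h_W\,d\pi_W. \tag{5}$$

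Let $\|\tilde h_w\|_{\rm tr}$ be the sum of the singular values of $\tilde h_w$, viewed as an integral operator from $L^2(p_w)$ to $L^2(q_w)$. Let $\|\tilde h_w\|_1$ be its norm in $L^1(q_w\otimes p_w)$. Set
$$N=\mathrm E\|\tilde h_W\|_{\rm tr}\in[0,\infty].$$

Fix nested finite partitions $\mathcal P_n$ that generate the Borel sets of the range of $Z$. For given $w$ and $n$, let $q_i$ and $p_j$ be the positive cell probabilities under $q_w$ and $p_w$. Let $H_{ij}$ be $\sqrt{q_ip_j}$ times the $q_w\otimes p_w$-average of $\tilde h_w$ on cell $(i,j)$. Define the semidefinite programs
$$K_n^\pm(w,\rho)=\max\Big\{\pm\sum_{i,j}H_{ij}R_{ij}\ :\ R\sqrt p=0,\ \ R^\top\!\sqrt q=0,\ \ R_{ij}\ge-\sqrt{q_ip_j},\ \ \|R\|_{\rm op}\le\rho\Big\}, \tag{6}$$
where $\sqrt p$ and $\sqrt q$ are the vectors of square roots.

**Theorem 2.** *Let $Y$ be bounded and fix the observed law.*

*(a) The values of $\delta_2$ in models with this law that satisfy $(\mathrm R_\rho)$ form an interval with endpoints $-K^-(\rho)$ and $K^+(\rho)$, where*
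$$K^\pm(\rho)=\lim_{n\to\infty}\mathrm E\,K_n^\pm(W,\rho).$$
*The sequences are nondecreasing. For finite $Z$, the partition into single points gives the endpoints, and they are attained.*

*(b) For every $\rho\in(0,1]$,*
$$\min(\rho,\tfrac14)\,\mathrm E\|\tilde h_W\|_1\ \le\ K^\pm(\rho)\ \le\ \rho N,\qquad\text{and}\qquad\lim_{\rho\downarrow0}\frac{K^\pm(\rho)}{\rho}=N .$$
*Thus $N$ is the smallest constant for which $|\delta_2|\le\rho N$ holds for all $\rho$. In particular,*
$$|\psi^{ne}_{P_2}-\psi^{rt}_{P_2}|\le|\delta_1|+\rho N,\qquad|\psi^{ne}_{P_3}-\psi^{rt}_{P_3}|\le|\delta_3|+\rho N. \tag{7}$$

*(c) Suppose that $Z$ is finite and each level has probability at least $\epsilon$ given $(A,W)$. Then $K^\pm(\rho)=\rho N$ for all $\rho\le\epsilon/(1-\epsilon)$, and each bound in (7) is attained.*

Appendix C contains the proof. At $\rho=1$ the norm constraint in (6) is redundant, and (a) recovers the bounds of Miles et al. (2017) and Levis and Bonvini (2026). Part (b) shows that, at any $\rho>0$, $s_2$ is point identified exactly when $\tilde h_W$ vanishes almost everywhere.

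For a categorical mediator, $N$ has a closed form. Let $\Sigma_\mu$ be the covariance matrix of $(\mu_w(Z,m))_m$ under $q_w$, and let $\Sigma_g$ be that of $(\mathrm P(M=m\mid a,Z,w))_m$ under $p_w$. The kernel $\tilde h_w$ is the inner product of these two vectors after centring. Its nonzero singular values are therefore those of $\Sigma_\mu^{1/2}\Sigma_g^{1/2}$, and
$$N=\mathrm E\operatorname{tr}\big\{(\Sigma_g^{1/2}\Sigma_\mu\Sigma_g^{1/2})^{1/2}\big\}.$$
For binary $M$ this is the mean of a product of two conditional standard deviations. For categorical $M$ and $\rho=1$, the inequality $K^\pm\le N$ is the covariance bound of Olkin and Pukelsheim (1982).

As an illustration, take $a=1$, $a^*=0$ and the binary observed law of Levis and Bonvini (2026, Section 2.4):
$$\mathrm E(Z\mid A)=0.3+0.4A,\quad \mathrm E(M\mid A,Z)=0.1+0.8Z,\quad \mathrm E(Y\mid A,Z,M)=0.1+0.8Z+0.2M-ZM.$$
Here $\psi^{rt}_{P_2}=0.056$, $\delta_1=-0.168$, $N=0.168$ and $\delta_2=-0.8\operatorname{Cov}\{Z(0),Z(1)\}$. The optimal transport interval for $\psi^{ne}_{P_2}$ is $[-0.28,-0.04]$. For $\rho\le3/7$, the sharp interval under $(\mathrm R_\rho)$ is $-0.112\pm0.168\rho$. Its upper end reaches $-0.04$ at $\rho=3/7$, so the threshold in (c) cannot be raised in general.

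### 3.3 Consequences for sign and ranking

We first determine what a recanting-twin effect on $P_2$ implies by itself.

**Corollary 2.** *If $Y\in[0,1]$ and $M$ has $k$ levels, then*
$$1-2U_k\Big(\frac{1-\psi^{rt}_{P_2}}2\Big)\ \le\ \psi^{ne}_{P_2}\ \le\ 2U_k\Big(\frac{1+\psi^{rt}_{P_2}}2\Big)-1,$$
*and both bounds are best possible for every $\psi^{rt}_{P_2}\in(-1,1)$. The two effects have the same sign whenever $|\psi^{rt}_{P_2}|>\tau_k$, where*
$$\tau_2=2-\sqrt2,\qquad\tau_3=\frac{4-\sqrt3}3,\qquad\tau_k=1-\frac1{2(k-1)}\quad(k\ge4).$$
*No smaller threshold suffices.*

The proof is in Appendix B. These thresholds are large, so useful guarantees need more of the observed law. Define the identified vector
$$\psi^\circ=(\psi^{rt}_{P_1},\ \psi^{rt}_{P_2}+\delta_1,\ \psi^{rt}_{P_3}-\delta_3,\ \psi^{rt}_{P_4}).$$
By (1), the vector of natural effects is $\psi^{ne}=\psi^\circ+\delta_2(0,-1,1,0)$. Theorem 2 then gives the following criterion at once.

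**Corollary 3.** *Let $Y$ be bounded, $N<\infty$ and $b\in\mathbb R^4$. Then $b^\top\psi^{ne}>0$ in every model with the given observed law that satisfies $(\mathrm R_\rho)$, provided that*
$$b^\top\psi^\circ>\rho N|b_3-b_2|.$$
*Under the conditions of Theorem 2(c), this inequality is also necessary.*

Coordinate vectors $b$ give statements about sign, and their differences give statements about ranking. Note that weak cross-world dependence brings the natural effects close to $\psi^\circ$, which may be far from the recanting-twin effects.

Identity (1) also explains two findings of Le et al. (2026) in their Scenario 1.1, which is Gaussian. There $h(z,z')$ is an additive function plus $\beta zz'$ for a constant $\beta$, and $Z(0),Z(1)$ have unit variances and correlation $r$. Hence $\delta_1=\delta_3=\beta$ and $\delta_2=\beta r$. The two differences are $\pm\beta(1-r)$, which grow in size as $r$ decreases. Meanwhile $\psi_{P_2\vee P_3}=0$ throughout, so it cannot signal the disagreement.

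## 4 Discussion

The five means of a recanting-twin analysis, when they lie in $(0,1)$, place no restriction on the unidentified natural mean. A limit on cross-world correlation alone does not change this. Information appears once the dependence passes through finitely many classes, and the relevant combination of the two indices is $\rho\sqrt{k-1}$. For rare outcomes, the worst-case value of $\delta_2$ is of the order of the square root of the risk. With the whole observed law, the trace norm $N$ is the exact first-order sensitivity to cross-world dependence.

The results have limitations. First, for $\rho<1$ and non-integer $kt_2$, we prove (2) optimal only within a factor of two. In the narrower class of mediators with $k$ levels, we prove optimality given all five means only in the region of Proposition 1(b). Second, $\rho$ is not identified. With the whole law known and no restriction on $\rho$, the optimal transport interval is already sharp, and our results do not shorten it. Third, we give no estimation theory for $N$ or for (6). Theorem 1 needs none beyond that for the five means. Indeed, its limits for $s_2$ are nondecreasing in $t_2$, so confidence limits for $t_2$ transform directly into confidence limits for $s_2$.

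## References

Albert, J. M. and Nelson, S. (2011). Generalized causal mediation analysis. *Biometrics* 67, 1028–1038.

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Daniel, R. M., De Stavola, B. L., Cousens, S. N. and Vansteelandt, S. (2015). Causal mediation analysis with multiple mediators. *Biometrics* 71, 1–14.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *Journal of the Royal Statistical Society B* 86, 435–460.

Esposito, A. R., Gastpar, M. and Issa, I. (2021). Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory* 67, 4986–5004.

Le, T. T. K., Tu, P. H. T., Ngo, N. L. and Vo, T.-T. (2026). On the magnitude, sign and ranking of recanting-twin path-specific effects. arXiv:2607.25709.

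Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Loginov, K. V. (2026). Worst-case bias of the independence assumption for functions of two ordinal variables. arXiv:2611.24439.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference* 5(2). Preprint arXiv:1509.01652.

Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications* 48, 257–263.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*, 411–420.

Rényi, A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae* 10, 441–451.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

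Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Vo, T.-T., Williams, N., Liu, R., Rudolph, K. E. and Díaz, I. (2026). Recanting twins: addressing intermediate confounding in mediation analysis. *Statistics in Medicine* 45, e70432.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 100–113.

Yu, A., Ge, L. and Elwert, F. (2024). When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671.

## Appendix

### A. Validity of the bounds in Theorem 1

Condition on $W=w$ and suppress $w$. By independence of the errors, the conditional versions of $s_2$ and $t_2$ are
$$s=\mathrm E\,\mu(Z(a^*),M(a)),\qquad t=\int\mu\,d(q\otimes\nu).$$

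**The bound $U_k$.** Let $\gamma_j=\mathrm P(C=j)$ for $j=1,\dots,k$. Let $\nu_j$ be the law of $M(a)$ given $C=j$, chosen arbitrarily if $\gamma_j=0$. Put
$$f_j(z)=\int\mu(z,m)\,\nu_j(dm)\in[0,1],\qquad x_j=\mathrm E[f_j(Z(a^*))\,1\{C=j\}]\in[0,\gamma_j].$$
Condition $(\mathrm C_k)$ gives $s=\sum_jx_j$. Since $\nu=\sum_j\gamma_j\nu_j$,
$$t=\sum_j\gamma_j\,\mathrm E f_j(Z(a^*))\ge\sum_j\gamma_jx_j.$$
For $0<c\le c_k$, it follows that
$$2cs-t\le\sum_jx_j(2c-\gamma_j)\le\sum_j\gamma_j(2c-\gamma_j)_+ .$$
Each term of the last sum is at most $c^2$. If some $\gamma_j\ge2c$, one term vanishes and the sum is at most $(k-1)c^2$. Otherwise the sum equals
$$2c-\sum_j\gamma_j^2\le2c-1/k\le(k-1)c^2.$$
The last inequality holds because $c_k$ is the smaller root of $(k-1)c^2-2c+1/k$.

The inequality $2cs-t\le(k-1)c^2$ is linear in $(s,t)$, so averaging over $W$ gives
$$s_2\le\frac{t_2}{2c}+\frac{(k-1)c}2\qquad(0<c\le c_k).$$
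Choose $c=\min\{c_k,\sqrt{t_2/(k-1)}\}$, or let $c\downarrow0$ if $t_2=0$. For $c=c_k$ the right side equals $1$ at $t_2=1/k$. Together with $s_2\le1$, this yields $s_2\le U_k(t_2)$. The same argument for $1-Y$ yields $1-s_2\le U_k(1-t_2)$.

**The bound involving $\rho$.** For centred $\phi\in L^2(\nu)$, let $Q\phi=\mathrm E\{\phi(M(a))\mid Z(a^*)\}$. By $(\mathrm C_k)$, the operator $Q$ factors through the centred functions of $C$, so its rank is at most $k-1$. Independence of the errors gives
$$Q\phi=\mathrm E\big[\mathrm E\{\phi(M(a))\mid Z(a)\}\mid Z(a^*)\big],$$
so $(\mathrm R_\rho)$ implies $\|Q\|_{\rm op}\le\rho$.

Let $(\sigma_l,u_l,v_l)$ be a singular system of $Q$. The law of $(Z(a^*),M(a))$ has density $1+\sum_l\sigma_lu_l(z)v_l(m)$ with respect to $q\otimes\nu$, because the two measures agree on rectangles. The products $u_lv_l$ are centred and orthonormal. By Cauchy–Schwarz,
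$$|s-t|^2\le\Big(\sum_l\sigma_l^2\Big)\operatorname{Var}_{q\otimes\nu}(\mu)\le(k-1)\rho^2\operatorname{Var}(Y'_{S_2}\mid W=w).$$
Jensen's inequality and the law of total variance give (4). For $Y\in[0,1]$ we have $\operatorname{Var}(Y'_{S_2})\le t_2(1-t_2)$. This proves (2), and (3) follows from (1). ∎

### B. Constructions attaining the bounds

**Convexity and positivity.** Each class of models used below is closed under mixing by an additional binary covariate. Its attainable vectors of means therefore form a convex set.

Our constructions are finite and have a randomized exposure, but they may violate positivity. To repair this, replace each of $Z(a)$, $Z(a^*)$ and the output of the mediator equation, independently with probability $\epsilon$, by an independent uniform draw from its full state space. This has three effects:

- Positivity holds, and the means change by $O(\epsilon)$.
- The numbers of levels are unchanged, and the maximal correlation does not increase.
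- Any conditional independence of $Z(a)$ and $Z(a^*)$ given a class variable is preserved.

The constructed means thus lie in the closure of the attainable set. A convex subset of Euclidean space has the same interior as its closure. Consequently, *every interior point of the convex hull of the constructed vectors is attained exactly, by a finite-state model satisfying positivity.*

**Blocks.** A *block* consists of a finite-valued pair $(X,X')$ and a function $\eta(x,x')\in[0,1]$, where $X'\in\{1,\dots,k\}$ and the pair has maximal correlation at most $\rho$. Its *value* is $(t,s)$, where $s=\mathrm E\,\eta(X,X')$ and $t$ is the mean of $\eta$ under the product of the marginals. Let $G$ be the convex hull of all values. Constant functions $\eta$ show that $G$ contains the diagonal of the unit square. Replacing $\eta$ by $1-\eta$ shows that $G$ is invariant under the reflection $(t,s)\mapsto(1-t,1-s)$.

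**Lemma 1.** *If $(t_2,s_2)$ is interior to $G$ and $s_1,t_1,s_3,t_3\in(0,1)$, these six means occur in a finite-state model with binary outcome that satisfies $(\mathrm C_k)$ and $(\mathrm R_\rho)$.*

*Proof.* Take a block and any $s_1,t_1,s_3,t_3\in[0,1]$. Let $L,L^*$ be uniform on $\{1,\dots,n\}$, independent of each other and of the block. Put
$$Z(a)=(a,X',L),\qquad Z(a^*)=(a^*,X,L^*),\qquad M(\cdot,z)=z.$$
Call the first coordinate the label. Let $Y(\cdot,z,m)$ be Bernoulli with the following success probability:

- $\eta(x,x')$ if $z=(a^*,x,\cdot)$ and $m=(a,x',\cdot)$;
- if both labels are $a$, $s_1$ when the last coordinates agree and $t_1$ otherwise;
- if both labels are $a^*$, $s_3$ when the last coordinates agree and $t_3$ otherwise;
- zero in the remaining case.

Condition $(\mathrm C_k)$ holds with $C=X'$, and the maximal correlation is that of the block. The pair $(\mathrm EY'_{S_2},\mathrm EY_{S_2})$ is the value of the block. For $i=1,3$, the natural mean is $s_i$ and the twin mean is $t_i+(s_i-t_i)/n$. Letting $n\to\infty$ shows that the closure of the attainable set contains $G\times[0,1]^4$. Its interior points are therefore attained. ∎

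*Matching blocks.* Let $0<x\le1/k$ and $\gamma=(x,\dots,x,1-(k-1)x)\in\mathbb R^k$. For $-x/(1-x)\le r\le1$, put
$$\mathrm P(X=i,X'=j)=(1-r)\gamma_i\gamma_j+r\gamma_i1\{i=j\},\qquad\eta(i,j)=1\{i=j<k\}.$$
The probabilities are nonnegative because every $\gamma_i\ge x$, and both marginals are $\gamma$. For centred $\phi$ we have $\mathrm E\{\phi(X')\mid X\}=r\phi(X)$, so the maximal correlation is $|r|$. For $|r|\le\rho$ this is a block, with
$$t=(k-1)x^2,\qquad s-t=r(k-1)x(1-x). \tag{8}$$

*Subset blocks.* Let $t=j/k$ with $1\le j\le k-1$, and let $s\in[0,1]$. Let $X$ be a uniformly chosen subset of $\{1,\dots,k\}$ of size $j$. Given $X$, draw $X'$ uniformly from $X$ with probability $s$, and uniformly from its complement otherwise. Then $X'$ is uniform, and $\eta=1\{X'\in X\}$ gives the value $(t,s)$. If $\phi(X')$ has mean zero and variance one,
$$\mathrm E\{\phi(X')\mid X\}=\frac{s-t}{kt(1-t)}\sum_{i\in X}\phi(i),\qquad\operatorname{Var}\Big\{\sum_{i\in X}\phi(i)\Big\}=\frac{k^2t(1-t)}{k-1}.$$
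The second identity is the variance formula for sampling without replacement. The maximal correlation is therefore
$$\frac{|s-t|}{\sqrt{(k-1)t(1-t)}}. \tag{9}$$

**Proof of Theorem 1(b).** For $t\in(0,1)$, both $D(t)$ and $D(1-t)$ are positive. Since $G$ contains $(0,0)$ and $(1,1)$, Lemma 1 reduces the claim to showing that $G$ contains $(t,t+D(t))$ and $(t,t-D(1-t))$. If $kt$ is an integer, this follows from (9).

Let $\rho=1$. Matching blocks with $r=1$ and $x\le c_k$ give the curved part of the graph of $U_k$. The subset block with $j=1$ and $s=1$ gives $(1/k,1)$. Convexity and the point $(1,1)$ give the rest of the graph. Reflection gives the lower boundary. ∎

**Proof of Theorem 1(c).** By reflection, assume $t\le1/2$. Let $F$ denote $D(\cdot)$ when considering points above the diagonal, and $D(1-\cdot)$ for points below it. We must show that $G$ extends a vertical distance at least $F(t)/2$ from $(t,t)$ in the corresponding direction. The function $F$ is concave, nonnegative, and zero at $0$ and $1$. By (9) and convexity, $G$ extends at least as far as the linear interpolant of $F$ on the grid $\{j/k\}$. There are three cases off the grid.

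1. Suppose $j/k<t<(j+1)/k$ with $j\ge1$. Then $j\le k-2$, and concavity gives
$$F\Big(\frac jk\Big)\ge\frac j{j+1}F(t),\qquad F\Big(\frac{j+1}k\Big)\ge\frac{k-j-1}{k-j}F(t).$$
Both values, and hence the interpolant, are at least $F(t)/2$.

2. Suppose $1/(2k)\le t<1/k$. We have $D(t)\le\rho(1-1/k)=D(1/k)$. Also $D(1-t)=\min\{t,\rho\sqrt{(k-1)t(1-t)}\}$ is increasing on $[0,1/k]$. In both directions the interpolant is therefore $ktF(1/k)\ge F(t)/2$.

3. Suppose $t<1/(2k)$. Then $x=\sqrt{t/(k-1)}\le1/k\le1/2$. In (8), the choice $r=\rho$ gives
$$s-t=\rho(1-x)\sqrt{(k-1)t}\ge D(t)/2.$$
The choice $r=-\min\{\rho,x/(1-x)\}$ gives
$$t-s=\min\big\{\rho(1-x)\sqrt{(k-1)t},\ t\big\}\ge D(1-t)/2.$$

Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Choose $\epsilon>0$ with $2\epsilon<t_2<1-2\epsilon$. Then choose $k>1/\epsilon$ with $\rho^2(k-1)\epsilon(1-\epsilon)\ge1$. By (9), $G$ contains $\{j/k\}\times[0,1]$ whenever $j/k\in[\epsilon,1-\epsilon]$. There are such grid points on both sides of $t_2$, so $(t_2,s_2)$ is interior to $G$. Apply Lemma 1. ∎

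**Proof of Proposition 1.** In the blocks used above for $\rho=1$, both $X$ and $X'$ have $k$ values. Take $Z(a^*)=X$, $Z(a)=X'$ and $M(\cdot,z)=z$, and let $Y(\cdot,z,m)$ be Bernoulli with mean $\eta(z,m)$. The convexity argument, applied to $(t_2,s_2)$, proves (a).

For (b), the required range is $0<s_2<(k-1)x$. Let $Z(a)=(J,V)$ and $Z(a^*)=(J^*,V^*)$ take values in $\{1,\dots,k\}\times\{0,1\}^k$. For $z=(j,v)$, put $M(\cdot,z)=j$ and $Y(\cdot,z,m)=v_m$. Then
$$Y_{S_1}=V_J,\qquad Y_{S_2}=V^*_J,\qquad Y_{S_3}=V^*_{J^*}.$$
Set $V_k=V^*_k=0$. For $i=1,3$, let $y_i=t_i/\{(k-1)x\}$, which is less than $1/\{2(k-1)\}$. For $m<k$, prescribe
$$\mathrm P(V_m=1)=y_1,\qquad\mathrm P(J=m)=\mathrm P(V^*_m=1)=x,\qquad\mathrm P(J^*=m)=y_3.$$
These marginals give the three twin means $t_1,t_2,t_3$.

Two events whose probabilities sum to at most one can have any intersection probability between zero and the smaller of the two. We may therefore require, for each $m<k$,
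$$\mathrm P(J=m,V_m=1)=\frac{s_1}{k-1},\quad\mathrm P(J=m,V^*_m=1)=\frac{s_2}{k-1},\quad\mathrm P(J^*=m,V^*_m=1)=\frac{s_3}{k-1}.$$
For each pair of an index and a vector, these requirements are met for all $m$ at once by drawing the bits independently given the index. Join the three resulting laws as the Markov chain $V-J-V^*-J^*$. This gives the natural means $s_1,s_2,s_3$. The stated inequalities define an open subset of $\mathbb R^6$, so the convexity argument gives exact attainment under positivity. ∎

**Proof of Corollary 2.** With $C=M(a)$, the first argument of Appendix A also applies with $Z(a)$ in place of $Z(a^*)$. It gives $1-s_1\le U_k(1-t_1)$. By concavity,
$$1-\psi^{ne}_{P_2}=(1-s_1)+s_2\le U_k(1-t_1)+U_k(t_2)\le2U_k\Big(\frac{1-\psi^{rt}_{P_2}}2\Big).$$
Replacing $Y$ by $1-Y$ gives the other inequality.

For sharpness, take a block for $\rho=1$ with value $(t,s)$. Put $Z(a)=(a,X,X')$ and $Z(a^*)=(a^*,X,X')$, and let $M(\cdot,z)$ be the last coordinate of $z$. Let $Y(\cdot,z,m)$ be Bernoulli, with mean $\eta(x,m)$ if $z=(a^*,x,\cdot)$ and mean $1-\eta(x,m)$ if $z=(a,x,\cdot)$. Then $(\psi^{rt}_{P_2},\psi^{ne}_{P_2})=(1-2t,1-2s)$. The convexity argument gives every interior point of the stated region. Solving $U_k((1-\tau_k)/2)=1/2$ gives the thresholds. ∎

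### C. Sharp bounds under a limit on the maximal correlation

Rescale so that $Y\in[0,1]$. Every measurable family of couplings $\pi_w$ of $q_w$ and $p_w$ occurs in a model with the given observed law. Indeed, we can generate $(Z(a^*),Z(a))$ from $\pi_W$ using a new independent error and keep the other structural equations.

With the marginals fixed, the maximal correlation is the norm of an operator that depends affinely on the coupling. Thus $(\mathrm R_\rho)$ is preserved under mixing couplings, and (5) shows that the attainable values of $\delta_2$ form an interval.

**Lemma 2.** *Fix $w$, and let $h_n$ be the $q\otimes p$-average of $h$ on the cells of $\mathcal P_n\times\mathcal P_n$. Then $\sup_\pi\int|h-h_n|\,d\pi\to0$, where the supremum is over all couplings of $q$ and $p$.*

*Proof.* Let $\mu_n$ and $g_n$ be the averages of $\mu$ and $g$ over the cells of $\mathcal P_n$, under $q$ and $p$ respectively, with $m$ fixed. Then $h_n=\int\mu_ng_n\,d\nu$. For every $\lambda>0$,
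$$|h-h_n|\le\lambda\int|\mu-\mu_n|\,d\nu+\int(g-\lambda)_+\,d\nu+\int|g-g_n|\,d\nu.$$
Each term on the right depends on only one of $z$ and $z'$, so its integral is the same under every coupling. The first and third integrals tend to zero by martingale convergence in $L^1(q\otimes\nu)$ and $L^1(p\otimes\nu)$. The second tends to zero as $\lambda\to\infty$. ∎

**Proof of Theorem 2(a).** Fix $w$. A feasible matrix $R$ in (6) defines a coupling $\pi$ whose density with respect to $q\otimes p$ is $1+R_{ij}/\sqrt{q_ip_j}$ on cell $(i,j)$. Its maximal correlation is $\|R\|_{\rm op}$, and
$$\int\tilde h\,d\pi=\sum_{i,j}H_{ij}R_{ij}.$$
Such a density is also constant on the cells of the next partition, so $K_n^\pm$ is nondecreasing in $n$. It is nonnegative because $R=0$ is feasible. The objective is continuous, and the feasible set is nonempty, compact and measurable in $w$. A maximizer can therefore be chosen measurably, so the values $\pm\mathrm E K_n^\pm(W,\rho)$ of $\delta_2$ are attained.

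Conversely, let $\pi$ be any coupling with maximal correlation at most $\rho$ and cell probabilities $\pi_{ij}$. The matrix $R_{ij}=(\pi_{ij}-q_ip_j)/\sqrt{q_ip_j}$ is feasible, because its operator norm is the maximal correlation over step functions. Moreover,
$$\int\tilde h\,d\pi=\sum_{i,j}H_{ij}R_{ij}+\int(h-h_n)\,d\pi.$$
By Lemma 2, $\pm\int\tilde h\,d\pi\le\lim_nK_n^\pm(w,\rho)$. Averaging over $W$ and using monotone convergence proves the formula. For finite $Z$ and the partition into single points, $h_n=h$, so the endpoints are attained. ∎

**Proof of Theorem 2(b) and (c).** Write $H_n$ for the matrix $H$ at level $n$. It represents the compression of $\tilde h$ to step functions. Hence $\|H_n\|_{\rm tr}$ is nondecreasing and at most $\|\tilde h\|_{\rm tr}$. The compressions converge to $\tilde h$ in Hilbert–Schmidt norm, so each singular value converges. Fatou's lemma then gives
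$$\|H_n\|_{\rm tr}\uparrow\|\tilde h\|_{\rm tr}.$$
Duality of the trace and operator norms gives $K_n^\pm\le\rho\|H_n\|_{\rm tr}$. Thus $K^\pm(\rho)\le\rho N$, and (7) follows from (1).

Write $H_n=\sum_l\sigma_lu_lv_l^\top$, retaining only the positive singular values, and take
$$R=\pm\rho\sum_lu_lv_l^\top.$$
Since $\tilde h$ is centred in both arguments, $H_n\sqrt p=0$ and $H_n^\top\sqrt q=0$. So each $u_l$ is orthogonal to the unit vector $\sqrt q$, and each $v_l$ to the unit vector $\sqrt p$. This gives the equality constraints in (6), and clearly $\|R\|_{\rm op}\le\rho$. Bessel's inequality gives $\sum_lu_{li}^2\le1-q_i$ and $\sum_lv_{lj}^2\le1-p_j$, whence
$$|R_{ij}|\le\rho\sqrt{(1-q_i)(1-p_j)}.$$
Therefore $R$ is feasible, and $K_n^\pm(w,\rho)=\rho\|H_n\|_{\rm tr}$, whenever
$$\rho\le\rho_n(w):=\min_{i,j}\sqrt{\frac{q_ip_j}{(1-q_i)(1-p_j)}}\in(0,\infty].$$
For the partition into single points, this proves (c). In general,
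$$K^\pm(\rho)/\rho\ge\mathrm E\big[\|H_n\|_{\rm tr}\,1\{\rho\le\rho_n(W)\}\big].$$
Let $\rho\downarrow0$ and then $n\to\infty$. Monotone convergence gives $\liminf_{\rho\downarrow0}K^\pm(\rho)/\rho\ge N$, which proves the limit in (b).

Finally, let $\chi=\operatorname{sign}(\tilde h)$, and let $\tilde\chi$ be obtained from $\chi$ by the same centring as $\tilde h$. Then $|\tilde\chi|\le4$. The centring is an orthogonal projection in $L^2(q\otimes p)$, so $\|\tilde\chi\|_2\le1$. With $r=\min(\rho,1/4)$, the functions $1\pm r\tilde\chi$ are therefore densities of couplings with maximal correlation at most $r$. For these couplings,
$$\int\tilde h\,d\pi=\pm r\int\tilde h\,\tilde\chi\,d(q\otimes p)=\pm r\int\tilde h\,\chi\,d(q\otimes p)=\pm r\|\tilde h\|_1.$$
Averaging over $W$ gives the lower bound in (b). ∎
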